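# Generalization of ERM for Partially Separable Convex Losses: Overfitting Is Local Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical risk minimization (ERM) can require $\Omega(d)$ samples to minimize the expectation of a convex 1-Lipschitz loss over the unit ball of $\mathbb R^d$. Feldman showed that this happens even for losses computable in linear time, by letting the loss decode an error-correcting code. We ask whether a code *must* be present when ERM overfits on simple losses. We consider sums of convex terms that each involve at most $q$ coordinates, optionally followed by a scalar Lipschitz function. The terms may overlap arbitrarily and change from sample to sample, and only their sum is assumed to be 1-Lipschitz.

We prove that, for constant $q$ and accuracy, the sample complexity of ERM for these losses equals, up to logarithmic factors in the sample size and dimension, the largest message length of a $q$-query locally decodable code of length $d$. The same holds for uniform convergence, and in every $\ell_p$ setup with $p<\infty$. For $q=2$ we obtain the tight bound $\Theta(\log d)$. For $q=3$ no polylogarithmic number of samples suffices, even when the empirical minimizer is unique. For every fixed $q\ge3$, $\tilde O(d^{1-2/q})$ samples suffice.

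## 1 Introduction

In stochastic convex optimization (SCO) we receive a sample $S$ of $n$ convex functions drawn independently from an unknown distribution $D$. We wish to minimize $F_D(x)=\mathbb E_{f\sim D}[f(x)]$ over a convex set. Empirical risk minimization outputs a minimizer of the sample average $F_S$. Its usual justification is uniform convergence of $F_S$ to $F_D$.

For 1-Lipschitz losses on the Euclidean unit ball, stochastic gradient descent reaches excess risk $\epsilon$ from $O(1/\epsilon^2)$ samples in any dimension. ERM does not. Shalev-Shwartz, Shamir, Srebro and Sridharan [SSSS09] gave a problem on which it needs $\Omega(\log d)$ samples, and Feldman [Fel16] raised the bound to $\Omega(d/\epsilon)$. Carmon, Livni and Yehudayoff [CLY24] proved a nearly matching upper bound of $\tilde O(d/\epsilon+1/\epsilon^2)$. Burla and Livni [BL26] showed that linear dependence on $d$ persists when the minimizer is unique.

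One of the constructions in [Fel16] is designed to show that simple losses are no exception. The overfitting point is a codeword recording which losses were not sampled, and the $j$-th loss decodes the $j$-th bit of this record. There the code serves to make the loss efficiently computable. We ask whether it is also necessary:

> If ERM overfits on a class of simple convex losses, must there be a code with a correspondingly simple decoder?

We answer this question for a standard structured class, the *partially separable* convex functions [GT82]. We call a loss *$q$-local* if it is a sum of convex terms, each depending on at most $q$ coordinates. The case $q=2$ contains total variation and Laplacian objectives on graphs, pairwise ranking losses, and penalties for violated difference constraints. Each sample can have its own graph.

Such a loss can depend on all $d$ coordinates and need not be smooth. Hence neither the bounds for generalized linear losses [KST08] nor matrix concentration for quadratics applies directly. We know of no earlier sublinear upper bound for this class. Identifying broad classes for which uniform convergence costs only $\log d$ samples is a question raised in the discussion of [Fel16].

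### 1.1 Overview of Results

Let $k_q(N,\delta)$ be the largest message length of a binary $q$-query locally decodable code (LDC) of length at most $N$, with error tolerance and decoding advantage $\delta$. Our main result is that the sample complexity $n$ at accuracy $\epsilon$ satisfies
$$
\tfrac12\,k_q\big(d,\,2\sqrt{q\epsilon}\big)\ \le\ n\ \le\ M\log d\cdot\big(1+k_q(Md\log d,\ 1/M)\big),\qquad M=\mathrm{poly}(1/\epsilon)
$$
(Thms. 3.1 and 4.6). This holds for uniform convergence of $q$-local losses. It holds for ERM as well once the sum may be passed through a scalar Lipschitz function, such as a maximum with a constant. Without this outer function, our lower bound for ERM uses a smaller family of codes, which includes all linear LDCs.

For sufficiently small constant $\epsilon$ we get the following unconditional bounds. They hold for both ERM and uniform convergence, with or without the outer function.

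| Coordinates per term | Lower bound | Upper bound |
|---|---|---|
| $1$ or $2$ | $\Omega(\log d)$, as in [SSSS09] | $O(\log d)$ |
| fixed $q\ge 3$ | $\exp\!\big(\Omega\big(\frac{(\log\log d)^2}{\log\log\log d}\big)\big)$ | $O(d^{1-2/q}\log^3 d)$ |
| $O(\log^{2b}d)$, fixed $b\ge2$ | $d^{1-1/b-o(1)}$ | $O(d)$, by covering |

**From codes to overfitting:** We place a small copy of the function from [Fel16] on each query set of a local decoder. A decoder that tolerates errors can spread its queries evenly, and this makes the sum Lipschitz. Further terms on three coordinates force the empirical minimizer to compute the encoding, which makes it unique (Sec. 3).

**From overfitting to codes:** This is the main part of the work. We first use convexity of the terms to approximate any local loss by a polynomial in which every variable carries little total coefficient mass (Sec. 4.1). For $q=2$, matrix concentration then gives the tight bound (Sec. 4.2).

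For larger $q$, an overfitting point still need not resemble a codeword. It can be very sparse, with a support that depends on the sample, so a decoder would read only zeros. We show that the support reveals little about a suitable block of the sample. We then superimpose many overfitting points that agree on this block to obtain a dense, decodable word (Sec. 4.3). This step costs a factor of $\log d$, which is necessary for $q=1$.

**Closest earlier work:** Briët, Dvir and Gopi [BDG17] characterized LDCs by slow uniform convergence for functions on $\{\pm1\}^N$; see also [BNR12]. Their theorem assumes that every discrete derivative has Fourier $\ell_1$ norm $O(1/N)$, which immediately supplies a decoder with evenly spread queries. Our losses come with no such hypothesis, and their domain contains vectors of every sparsity. The two steps just described close this gap. We finish with the conversion of average-case codes to worst-case codes from [BDG17]. The uniform convergence half of our Thm. 3.1 is a convex analogue of their converse theorem.

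## 2 Preliminaries

Fix $p\in[1,\infty)$. We write $\|\cdot\|$ for the $\ell_p$ norm and $\mathcal B$ for its unit ball in $\mathbb R^d$, and we measure Lipschitz constants in this norm. We assume $d\ge\max\{3,q\}$. Logarithms are natural unless a base is shown. The symbol $\mathrm{poly}$ denotes a quantity at most $\epsilon^{-C}$ for $\epsilon\in(0,1/2]$, where $C$ depends only on $p$ and $q$.

A function $h$ is *$q$-local* if $h=\sum_{A\subseteq[d],\,|A|\le q}\phi_A$, where each $\phi_A:\mathbb R^d\to\mathbb R$ is convex and depends only on the coordinates in $A$. We use two classes.

- $\mathcal L_q$ consists of the $q$-local functions that are 1-Lipschitz on $\mathcal B$ and vanish at the origin.
- $\mathcal L_q^+\supseteq\mathcal L_q$ consists of the convex functions $\psi\circ h$, where $h\in\mathcal L_q$ and $\psi:\mathbb R\to\mathbb R$ is 1-Lipschitz with $\psi(0)=0$.

The *excess risk* of $x$ is $F_D(x)-\min_{\mathcal B}F_D$. Let $n_{\rm ERM}(\mathcal F,\epsilon)$ be the least $n_0\ge1$ such that, for all $n\ge n_0$ and all $D$ on $\mathcal F$, with probability at least $1/2$ every minimizer of $F_S$ over $\mathcal B$ has excess risk at most $\epsilon$. Define $n_{\rm UC}(\mathcal F,\epsilon)$ in the same way using the event $\sup_{\mathcal B}|F_S-F_D|\le\epsilon$. Then $n_{\rm ERM}(\mathcal F,2\epsilon)\le n_{\rm UC}(\mathcal F,\epsilon)$.

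A map $G:\{\pm1\}^k\to\{\pm1\}^N$ is a *$(q,\delta)$-LDC* if each $j\in[k]$ has a randomized nonadaptive decoder with the following property. Given any word within Hamming distance $\delta N$ of $G(z)$, it reads at most $q$ positions and outputs $z_j$ with probability at least $1/2+\delta$. We set $k_q(N,\delta)=0$ if no such code of length at most $N$ exists.

A code is *linear* if each of its coordinates is a product of message bits. A decoder is *$c$-smooth* if it reads each position with probability at most $c/N$. We use three known results.

**Theorem 2.1** ([KT00]). *Every $(q,\delta)$-LDC has $(q/\delta)$-smooth $q$-query decoders that succeed with probability at least $1/2+\delta$ on every uncorrupted codeword.*

**Theorem 2.2** ([BDG17, Lemma 1.11]). *There is an absolute constant $c_0>0$ with the following property. Suppose that $G:\{\pm1\}^k\to\{\pm1\}^N$ has $c$-smooth $q$-query decoders, $c\ge1$, that recover $z_j$ from $G(z)$ with probability at least $1/2+\eta$ for uniformly random $z$ and $j$. Then*
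$$k_q(N,c_0\eta/c)\ge\lfloor c_0\eta^2k/\log(1/\eta)\rfloor .$$

**Theorem 2.3.** *(a)* ([Efr12], building on [Yek08].) *For an absolute constant $\delta>0$ and every large $k$, there is a binary linear $(3,\delta)$-LDC with message length $k$ and length $\exp\exp(O(\sqrt{\log k\log\log k}))$.*

*(b)* ([KW04] for even $q$, [JM24] for odd $q$; see also [AGKM23, BHKL24].) *For fixed $q\ge3$ and $\delta>0$, $k_q(N,\delta)=O(N^{1-2/q}\log N)$.*

## 3 Lower Bounds from Locally Decodable Codes

In each construction $D$ is uniform over $k$ losses. For a sample $S$, let $z^S_j=1$ if the $j$-th loss occurs in $S$ and $z^S_j=-1$ otherwise. When $n\le k/2$, at least half of these bits equal $-1$.

For comparison we first recall a version of the example in [SSSS09]. Take $k=\lfloor\log_2d\rfloor$ and index $2^k$ coordinates by $z\in\{\pm1\}^k$. The losses $\frac1p\sum_{z:z_j=-1}|x_z|^p$ belong to $\mathcal L_1$. For $n\le k/2$, the basis vector indexed by $z^S$ is an empirical minimizer with excess risk at least $1/(2p)$. Thus
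$$n_{\rm ERM}(\mathcal L_1,\epsilon)=\Omega(\log d)\qquad\text{for }\epsilon<1/(2p).\tag{1}$$

### 3.1 General codes

For a code $G$ of length $N\le d$, let $x^z\in\mathcal B$ be $G(z)/N^{1/p}$ padded with zeros. Write $\tilde x=N^{1/p}(x_1,\dots,x_N)$. Hölder's inequality gives
$$\tfrac1N\|\tilde x\|_1\le\|x\|.\tag{2}$$

For $A\subseteq[N]$, $V\subseteq\{\pm1\}^A$ and $r\ge1$, we use the following version of the function in [Fel16]:
$$\nu_{A,V,r}(y)=\max\Big\{0,\ \max_{v\in V}\langle v,y_A\rangle-|A|+r\Big\}.$$
It is convex and 1-Lipschitz in the $\ell_1$ norm of $y_A$, and it vanishes at the origin if $r\le|A|$. On a sign vector $y$, it equals $r$ if $y_A\in V$. It equals $0$ if $y_A$ has Hamming distance at least $r$ from every element of $V$.

**Theorem 3.1.** *If $\epsilon<\delta^2/(2q)$, then both $n_{\rm ERM}(\mathcal L_q^+,\epsilon)$ and $n_{\rm UC}(\mathcal L_q,\epsilon)$ exceed $k_q(d,\delta)/2$.*

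*Proof.* Take a code with $k=k_q(d,\delta)$ and the decoders from Thm. 2.1. The $j$-th decoder can be viewed as drawing a pair $(A,V)$ and outputting $-1$ exactly when $y_A\in V$. Define
$$h_j(x)=\frac\delta q\,\mathbb E_{(A,V)}\big[\nu_{A,V,1}(\tilde x)\big].$$
This function is $q$-local. It is 1-Lipschitz by (2), since $\Pr[i\in A]\le q/(\delta N)$ for every $i$. With $a=\frac\delta q(\frac12-\delta)$, correctness of the decoder gives
$$h_j(x^z)\le a\ \text{ if }z_j=1,\qquad h_j(x^z)\ge a+2\delta^2/q\ \text{ if }z_j=-1 .$$
Below we use only differences of values of a loss. Subtracting its value at the origin, as our classes require, therefore has no effect.

Let $n\le k/2$ and $z=z^S$. For the losses $\max\{a,h_j\}$, the point $x^z$ minimizes $F_S$. Its expected loss is at least $a+\delta^2/q$, whereas the encoding of the all-ones message has expected loss $a$. This proves the first claim.

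For the losses $h_j$, let $\hat p_j$ be the frequency of $h_j$ in $S$. Then
$$(F_D-F_S)(x^z)-(F_D-F_S)(x^{-z})=\sum_j\Big(\frac1k-\hat p_j\Big)\big(h_j(x^z)-h_j(x^{-z})\big).$$
Both factors are negative when $j$ is sampled. Each of the remaining indices, of which there are at least $k/2$, contributes at least $2\delta^2/(qk)$. Hence $\sup_{\mathcal B}|F_D-F_S|\ge\delta^2/(2q)$. ∎

### 3.2 Construction without an outer function

The maximum with $a$ was needed only to absorb decoding errors. Call a code *$(q,\rho)$-separating* if each $j$ has a family $\mathcal M_j$ of disjoint subsets of $[N]$, each of size at most $q$, and positive integers $(r_A)_{A\in\mathcal M_j}$ such that:

- $\sum_{A\in\mathcal M_j}r_A\ge\rho N$;
- $G(z)$ and $G(z')$ differ in at least $r_A$ positions of $A$ whenever $z_j\ne z'_j$.

For such a code, put $V_A=\{G(z)_A:z_j=-1\}$ and
$$g_j(x)=\frac1N\sum_{A\in\mathcal M_j}\nu_{A,V_A,r_A}(\tilde x).\tag{3}$$

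**Theorem 3.2.** *Let $G$ be $(q,\rho)$-separating with $N\le d$. Then $g_1,\dots,g_k\in\mathcal L_q$, and every sample of size $n\le k/2$ has an empirical minimizer with excess risk at least $\rho/2$. Every linear $(q,\delta)$-LDC is $(q,\delta/q)$-separating.*

*Proof.* By (2) and disjointness, $g_j$ is 1-Lipschitz on $\mathbb R^d$. It is nonnegative and vanishes at the origin. Moreover, $g_j(x^z)=0$ if $z_j=1$, and $g_j(x^z)\ge\rho$ otherwise. The point $x^{z^S}$ proves the first claim.

For the second claim, say that $A$ *decides* $j$ if $G(z)_A$ determines $z_j$. If $A$ does not decide $j$, linearity implies that $G(z)_A$ is independent of $z_j$ for uniform $z$. Let $\mathcal M_j$ be a maximal disjoint family of deciding sets of size at most $q$.

If its union had at most $\delta N$ elements, we could overwrite these positions with ones. By maximality, the other positions read by the decoder never decide $j$. The decoder would then succeed with probability $1/2$ on a uniform message, a contradiction. Thus $|\mathcal M_j|\ge\delta N/q$, and we take $r_A=1$. ∎

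Reed–Muller codes now show that polylogarithmic locality recovers almost the whole lower bound of [Fel16], at constant accuracy.

**Corollary 3.3.** *Fix $b\ge2$ and $\epsilon<1/8$. For $q=\lceil4(\log_2d)^{2b}\rceil$ we have $n_{\rm ERM}(\mathcal L_q,\epsilon)\ge d^{1-1/b-o(1)}$.*

*Proof.* Let $Q$ be the least power of two with $Q\ge(\log_2d)^b$, and let $t$ be the largest integer with $Q^{t+1}\le d$. Choose $H\subseteq\mathbb F_Q$ of size $\lfloor Q/(2t)\rfloor$. For large $d$ we have $4t\le Q^{1/b}$, so
$$k:=|H|^t\ge Q^{t(1-1/b)}\ge(d/Q^2)^{1-1/b}.$$
View a message as a map $H^t\to\{0,1\}$. Extend it to a polynomial on $\mathbb F_Q^t$ of total degree at most $t(|H|-1)\le Q/2-1$. Encode each value by a Hadamard codeword of length $Q$, so that $N=Q^{t+1}$.

For $j\in H^t$, take the lines through $j$ with $j$ removed. They give at least $Q^{t-1}$ disjoint sets of at most $Q^2\le q$ positions each. Two of our polynomials that differ at $j$ differ at no fewer than $Q/2$ other points of each line. We may therefore take $r_A=Q^2/4$. The code is $(q,1/4)$-separating, and Thm. 3.2 applies. ∎

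### 3.3 Uniqueness does not help

In (3) the origin is also an empirical minimizer. Burla and Livni [BL26] remove such good minimizers using a convex function that links the sample to its encoding. We need a link built from local terms. We obtain one from the classical simulation of circuits by linear programs [DLR79].

Consider circuits with wires $y_1,\dots,y_d$, where the first $k$ are the inputs and the last $N\le d-k$ are the outputs. Each wire $i>k$ computes $O_i(y)=\max\{\pm y_a,\pm y_b\}$ for some fixed signs and some $a,b<i$, possibly equal. These gates include OR and negation. A linear code thus has a circuit with $O(kN)$ wires, which can be padded to any larger size.

**Theorem 3.4.** *Let $q\ge3$, and let $G$ be a $(q,\rho)$-separating code computed by a circuit with $d$ wires. There is a distribution on $\mathcal L_q$ for which every sample of size $n\le k/2$ has a unique empirical minimizer, and its excess risk is at least $\rho/16$.*

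*Proof.* Use the coordinates $y_i=2N^{1/p}x_i$ on output wires and $y_i=2d^{1/p}x_i$ on the others. Every $y\in\{\pm1\}^d$ corresponds to a point of $\mathcal B$. Define
$$\Psi_j(y)=2k|y_j-1|+\sum_{i\le k}|y_i+1|+\sum_{i>k}6^{-i}\big(|y_i-O_i(y)|+O_i(y)\big).$$
The expression in the last parentheses equals $\max\{y_i,2O_i(y)-y_i\}$, so $\Psi_j$ is 3-local. Let
$$f_j(x)=\tfrac14g_j(2x_{\rm out})+\lambda\big(\Psi_j(y)-\Psi_j(0)\big).$$
Here $x_{\rm out}$ denotes the output coordinates, and $\lambda>0$ is small enough to make the second summand $(\rho/16)$-Lipschitz in $x$ for every $j$. Then $f_j\in\mathcal L_q$.

Let $y^*$ be the wire values on input $z^S$, and let $\Delta=y-y^*$. In the sample average $\Psi_S$, a sampled index $j$ gives $|y_j-1|$ a coefficient of at least $2k/n\ge4$. The input terms therefore exceed their value at $y^*$ by at least $\sum_{i\le k}|\Delta_i|$. For the gate terms, $O_i(y^*)=y_i^*$ and $|O_i(y)-O_i(y^*)|\le\sum_{a<i}|\Delta_a|$. Consequently,
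$$\Psi_S(y)-\Psi_S(y^*)\ \ge\ \sum_{i\le k}|\Delta_i|+\sum_{i>k}6^{-i}\Big(|\Delta_i|-2\sum_{a<i}|\Delta_a|\Big)\ \ge\ \frac35\sum_i6^{-i}|\Delta_i|.$$
So $y^*$ is the unique minimizer of $\Psi_S$. The corresponding point $x^*$ also minimizes the first summand of every sampled loss, and hence is the unique minimizer of $F_S$. Finally, $F_D(x^*)-F_D(0)\ge\rho/8-\rho/16$. ∎

**Corollary 3.5.** *There are absolute constants $c,\epsilon_0>0$ such that, for all large $d$, some distribution on $\mathcal L_3$ has the following property. Every sample of size at most $\exp\big(c(\log\log d)^2/\log\log\log d\big)$ has a unique empirical minimizer, and its excess risk is at least $\epsilon_0$.*

*Proof.* Let $k$ be twice the stated bound, rounded up. For small $c$, Thm. 2.3(a) gives a linear code of length $N\le e^{\sqrt{\log d}}$, so $kN=o(d)$. Apply Thms. 3.2 and 3.4. ∎

## 4 Upper Bounds for Local Losses

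### 4.1 Reduction to polynomials

Let $U$ be a finite set with positive weights $w(u)$, and write $w(X)=\sum_{u\in X}w(u)$. A *spread polynomial* is a function of $X\subseteq U$ of the form
$$P(X)=\sum_{T\subseteq X,\ 1\le|T|\le q}c_T,\qquad\text{where}\qquad\sum_{T\ni u}|c_T|\le w(u)\quad\text{for all }u\in U.\tag{4}$$
Let $R_q(n,m)$ be the supremum of
$$\mathbb E_\sigma\max_{X:\,w(X)\le1}\frac1n\sum_{j=1}^n\sigma_jP_j(X)$$
over weighted sets with $|U|\le m$ and spread polynomials $P_1,\dots,P_n$. Here and below, $\sigma$ is uniform in $\{\pm1\}^n$.

We will reduce uniform convergence to a bound on $R_q$. We begin by bounding a nonnegative local function along the coordinate axes.

**Lemma 4.1.** *Let $\Phi=\sum_A\phi_A$ be $q$-local, with $\phi_A\ge0$, $\phi_A(0)=0$ and $\Phi\le2$ on $\mathcal B$. If $\|t\|_\infty\le1$, then*
$$\sum_i\Phi(t_ie_i)\le2^{q+1}(2\|t\|^p+1).$$

*Proof.* Suppose first that $\|t\|\le1$. Obtain $y$ from $t$ by keeping each coordinate independently with probability $1/2$ and setting the others to zero. For $i\in A$, the events that $i$ is the only coordinate kept in $A$ are disjoint, and each has probability at least $2^{-q}$. Hence
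$$2\ge\mathbb E\,\Phi(y)\ge2^{-q}\sum_A\sum_{i\in A}\phi_A(t_ie_i)=2^{-q}\sum_i\Phi(t_ie_i).$$
For general $t$, give coordinate $i$ mass $|t_i|^p$. Starting from singletons, repeatedly merge two groups of mass at most $1/2$. This leaves at most $2\|t\|^p+1$ groups, each of mass at most one. Apply the first case to each group. ∎

The next lemma treats the set $\mathcal B_\tau=\{x\in\mathcal B:\|x\|_\infty\le\tau\}$ of points without large coordinates.

**Lemma 4.2.** *For every $\epsilon\in(0,1/2]$ there are $\tau,\Lambda>0$ with $1/\tau,\Lambda\le\mathrm{poly}$, a weighted set with $|U|\le\mathrm{poly}\cdot d\log d$, and sets $X(x)\subseteq U$ of weight at most one, with the following property. For every $h\in\mathcal L_q$ there is a spread polynomial $P$ such that*
$$|h(x)-\Lambda P(X(x))|\le\epsilon\qquad\text{for all }x\in\mathcal B_\tau .$$

*Proof.* Set $C_1=2^{q+2}(2q^p+1)$, $\theta=\epsilon/(3+4^qC_1)$ and $\tau=\theta/q$.

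*Discretization.* Let $\Gamma$ consist of the numbers $\pm\tau(1-\theta)^l$, $l=0,1,\dots$, of magnitude at least $\theta/(2d)$. Put $U=[d]\times\Gamma$ and $w(i,a)=|a|^p$. Then $|U|\le2d(1+\log(2d)/\theta)$.

For $X\subseteq U$ whose elements have distinct coordinates, write $x^X=\sum_{(i,a)\in X}ae_i$. Call such an $X$ *valid* if $w(X)\le1$. Given $x\in\mathcal B_\tau$, set its entries of magnitude below $\theta/d$ to zero and round the others toward zero into $\Gamma$. This defines a valid set $X(x)$ with $\|x-x^{X(x)}\|\le2\theta$.

*Expansion.* Subtract from each term of $h$ a supporting affine function at the origin. We obtain $h(x)=\langle g,x\rangle+\Phi(x)$, where $g$ is a subgradient of $h$ at $0$ and thus has dual norm at most one. The function $\Phi=\sum_A\phi_A$ satisfies the hypotheses of Lemma 4.1. For $u=(i,a)$ define
$$b_{A,i}(t)=\max\{\phi_A(te_i),\phi_A(-te_i)\},\qquad\alpha_A(u)=b_{A,i}(qa),\qquad\beta_A(u)=b_{A,i}(qa/\theta).$$
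By convexity, $b_{A,i}(t)$ is nondecreasing in $|t|$ and $b_{A,i}(2t)\ge2b_{A,i}(t)$. Also,
$$0\le\phi_A(y)\le\frac1q\sum_{i\in A}\phi_A(qy_ie_i)\le\max_{i\in A}b_{A,i}(qy_i).\tag{5}$$
For valid $X$, apply Lemma 4.1 to $\pm qx^X$ and $\pm qx^X/\theta$, whose entries have magnitude at most one. This gives
$$\sum_{u\in X}\sum_A\alpha_A(u)\le C_1,\qquad\sum_{u\in X}\sum_A\beta_A(u)\le C_1\theta^{-p}.\tag{6}$$

For nonempty $T\subseteq A\times\Gamma$ with distinct coordinates, let
$$c_{A,T}=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\phi_A(x^{T'}),\qquad\lambda_{A,T}=\max_{u\in T}\alpha_A(u).$$
Möbius inversion expresses $\phi_A(x^X)$ as the sum of $c_{A,T}$ over nonempty $T\subseteq X\cap(A\times\Gamma)$. By (5), $|c_{A,T}|\le2^q\lambda_{A,T}$. Call $(A,T)$ *balanced* if $\beta_A(u)>\lambda_{A,T}$ for every $u\in T$.

*Unbalanced terms are negligible.* Suppose that $v=(i,a)\in T$ has $\beta_A(v)\le\lambda:=\lambda_{A,T}$, and let $T'\subseteq T\setminus\{v\}$. By (5), the convex function $t\mapsto\phi_A(x^{T'}+tae_i)$ takes values in $[0,\lambda]$ on $[-1/\theta,1/\theta]$. Its secant slope on $[0,1]$ lies between those on $[-1/\theta,0]$ and $[0,1/\theta]$, and so has magnitude at most $\theta\lambda$.

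Pairing $T'$ with $T'\cup\{v\}$ now gives $|c_{A,T}|\le2^q\theta\lambda$. For valid $X$, each $A$ contributes at most $2^q$ sets $T\subseteq X$. By (6), the unbalanced terms contribute at most $4^qC_1\theta$ in absolute value.

*Balanced terms are few.* Fix $A$ and $u$, and consider the balanced pairs $(A,T)$ with $u\in T$. Those with $\lambda_{A,T}=0$ have zero coefficient. Group the others according to the interval $(L/2,L]$ containing $\lambda_{A,T}$, where $L=2^{-l}\beta_A(u)$ and $l\ge0$.

Within a group, every $v\in T$ satisfies $\alpha_A(v)\le L$ and $\beta_A(v)>L/2$. If both $(i,a)$ and $(i,a')$ satisfy these inequalities, then
$$b_{A,i}(2qa'/\theta)>L\ge b_{A,i}(qa),$$
and so $|a|<2|a'|/\theta$. Each coordinate therefore admits at most $K=2(1+\log(2/\theta)/\theta)$ values, and the group contains at most $(K+1)^q$ sets. Summing over $l$,
$$\sum_{T\ni u:\ (A,T)\text{ balanced}}|c_{A,T}|\le2^{q+1}(K+1)^q\beta_A(u).$$

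Let $c'_T$ be the sum of $c_{A,T}$ over balanced pairs, plus $g_ia$ when $T=\{(i,a)\}$. Put $\deg(u)=\sum_{T\ni u}|c'_T|$. Using (6) again, every valid $X$ satisfies
$$\Big|h(x^X)-\sum_{T\subseteq X}c'_T\Big|\le4^qC_1\theta,\qquad\sum_{u\in X}\deg(u)\le C_2:=1+2^{q+1}(K+1)^qC_1\theta^{-p}.\tag{7}$$

*Removing heavy elements.* Let $\Lambda=C_2\theta^{-p}$, and call $u$ *heavy* if $\deg(u)>\Lambda w(u)$. Set $c_T=0$ if $T$ contains a heavy element, and $c_T=c'_T/\Lambda$ otherwise. These coefficients define a spread polynomial $P$.

Let $X'$ be $X(x)$ without its heavy elements. By (7), the removed elements have weight at most $\theta^p$, so $\|x-x^{X'}\|\le3\theta$. Moreover, $X'$ is valid and $\Lambda P(X(x))=\sum_{T\subseteq X'}c'_T$. The Lipschitz condition and (7) bound the total error by $3\theta+4^qC_1\theta=\epsilon$. ∎

A point of $\mathcal B$ has few large coordinates, so we can enumerate them.

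**Lemma 4.3.** *For every $\epsilon\in(0,1/2]$ there are $\gamma\in(0,1/4)$ with $1/\gamma\le\mathrm{poly}$ and an integer $2\le m\le\mathrm{poly}\cdot d\log d$ with the following property. If $n\ge\gamma^{-2}\log d$ and $R_q(n,m)\le4\gamma$, then for every $D$ on $\mathcal L_q^+$,*
$$\Pr\Big[\sup_{\mathcal B}|F_S-F_D|\le\epsilon\Big]\ge1/2 .$$

*Proof.* Put $\epsilon'=\epsilon/32$, and take $\tau,\Lambda$ and $m=|U|$ from Lemma 4.2 with accuracy $\epsilon'$. We show that all $h_1,\dots,h_n\in\mathcal L_q$ satisfy
$$\mathbb E_\sigma\sup_{x\in\mathcal B}\frac1n\sum_j\sigma_jh_j(x)\le4\epsilon'.\tag{8}$$
The contraction lemma extends (8) to $\mathcal L_q^+$. Symmetrization then bounds the expected supremum of each of $\pm(F_S-F_D)$ by $8\epsilon'$ (see [SB14, Ch. 26] for both tools). Both suprema are nonnegative, since the losses vanish at the origin. Thus $\mathbb E\sup_{\mathcal B}|F_S-F_D|\le\epsilon/2$, and Markov's inequality gives the lemma.

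To prove (8), take $x\in\mathcal B$ and put $x'=(1-\epsilon')x$. The set $H=\{i:|x'_i|>\epsilon'\tau\}$ has at most $s=(\epsilon'\tau)^{-p}$ elements. Round $x'_H$ toward zero to multiples of $\epsilon'/s$, obtaining a vector $v$ supported on $H$. Let $r=(1-\|v\|^p)^{1/p}\in[\epsilon',1]$, and let $\Pi$ set the coordinates in $H$ to zero. Then
$$y=\Pi x'/r\in\mathcal B_\tau,\qquad\|x-(v+r\Pi y)\|\le2\epsilon'.$$
The number $W$ of possible pairs $(H,v)$ satisfies $\log W\le s\log(1+d(2s/\epsilon'+1))\le\mathrm{poly}\cdot\log d$.

For a fixed pair, $y\mapsto v+r\Pi y$ maps $\mathcal B$ into itself. Hence the functions $y\mapsto(h_j(v+r\Pi y)-h_j(v))/r$ belong to $\mathcal L_q$. By Lemma 4.2,
$$Z_{H,v}=\sup_{y\in\mathcal B_\tau}\frac1n\sum_j\sigma_jh_j(v+r\Pi y)$$
has expectation at most $\epsilon'+\Lambda R_q(n,m)$.

Changing one sign changes $Z_{H,v}$ by at most $2/n$. By the bounded differences inequality, $Z_{H,v}$ is sub-Gaussian about its mean with variance proxy $1/n$. Taking the maximum over the $W$ pairs bounds the left side of (8) by
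$$3\epsilon'+\Lambda R_q(n,m)+\sqrt{2\log W/n}\le3\epsilon'+\mathrm{poly}\cdot\gamma .$$
Choose $\gamma$ so that the last summand is at most $\epsilon'$. ∎

### 4.2 Pairwise losses

**Theorem 4.4.** *We have $n_{\rm UC}(\mathcal L_2^+,\epsilon)\le\mathrm{poly}\cdot\log d$. In particular, for fixed $\epsilon<1/(4p)$, both ERM and uniform convergence have sample complexity $\Theta(\log d)$ on $\mathcal L_2$ and on $\mathcal L_2^+$.*

*Proof.* Associate with a spread polynomial of degree two the symmetric matrix $H$ given by
$$H_{uu}=\frac{c_{\{u\}}}{w(u)},\qquad H_{uv}=\frac{c_{\{u,v\}}}{2\sqrt{w(u)w(v)}}\quad(u\ne v).$$
For every $\xi\in\mathbb R^U$, the AM–GM inequality and (4) give
$$|\xi^\top H\xi|\le\sum_T|c_T|\sum_{u\in T}\frac{\xi_u^2}{w(u)}\le\|\xi\|_2^2 .$$
So $H$ has operator norm at most one. Taking $\xi_u=\sqrt{w(u)}\,\mathbf 1[u\in X]$ gives $P(X)=\xi^\top H\xi$ and $\|\xi\|_2^2=w(X)$.

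The matrix Khintchine inequality [Tro15, Thm. 4.1.1] gives $\mathbb E\|\sum_j\sigma_jH_j\|_{\rm op}\le\sqrt{2n\log(2m)}$ for $m\times m$ matrices of operator norm at most one. Hence $R_2(n,m)\le\sqrt{2\log(2m)/n}$, and Lemma 4.3 gives the upper bound. The lower bound is (1). ∎

### 4.3 Extracting a code

We now turn a large value of $R_q$ into a code. The encoder superimposes many sets, assigning each element to the first set that contains it, as in min-wise hashing [Bro97]. Random signs cancel the interactions between different sets.

**Lemma 4.5.** *Let $m\ge2$, $k\ge1$ and $\gamma\in(0,1/4)$. Suppose that $R_q(n,m)>4\gamma$ and $n\ge2k\log(m+1)/\gamma$. Then there is a code with message length $k$ and length at most $2qm$ that has $2q$-smooth $q$-query decoders with average success probability at least $1/2+\gamma^3/(16q)$.*

*Proof.* Choose $U$, $w$, spread polynomials $P_j$ with coefficients $c_{j,T}$, and a set $X=X(\sigma)$ of weight at most one, such that the numbers $a_j=\mathbb E[\sigma_jP_j(X)]$ have average greater than $4\gamma$. Put
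$$\pi_u=\Pr[u\in X],\qquad\mu_u=w(u)\pi_u .$$
Discard the elements with $\pi_u=0$. Note that $\sum_u\mu_u\le1$.

*Choosing the message bits.* Let $B=\lfloor n/k\rfloor\ge\log(m+1)/\gamma$. Split the $Bk$ indices with the largest $a_j$ into $B$ blocks of size $k$. For a block $J$ and $z\in\{\pm1\}^J$, write $\pi_T^z=\Pr[T\subseteq X\mid\sigma_J=z]$ and $\pi^z_u=\pi^z_{\{u\}}$. Call $u$ *inflated for $z$* if $\pi_u^z>8\pi_u$, and let
$$\iota_J=\mathbb E_z\sum_{u\text{ inflated for }z}w(u)\pi_u^z .$$

Given $\sigma$, draw $\mathbf u\in U\cup\{\bot\}$ by choosing each $u\in X$ with probability $w(u)$, and $\bot$ with the remaining probability. Then $\Pr[\mathbf u=u]=\mu_u$ and $\Pr[\mathbf u=u\mid\sigma_J=z]=w(u)\pi_u^z$.

The relative entropy between two distributions is a sum of terms $a\log(a/b)-a+b$. Each term is nonnegative, and it is at least $a$ when $a>8b$. Therefore $\iota_J$ is at most the mutual information $I(\mathbf u;\sigma_J)$. The blocks of $\sigma$ are independent, so
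$$\sum_J\iota_J\le\sum_JI(\mathbf u;\sigma_J)\le I(\mathbf u;\sigma)\le\log(m+1)\le\gamma B .$$
We can thus fix a block $J$ with
$$\frac1k\sum_{j\in J}a_j-\iota_J\ge3\gamma.\tag{9}$$

*Encoding.* Put $\zeta=\gamma/(8q)$, and give each $u$ the deadline $\ell_u=\lceil\zeta/\pi_u\rceil$. Given $z\in\{\pm1\}^J$, draw independent copies $X_1,X_2,\dots$ of $X$ conditioned on $\sigma_J=z$. Independently, draw vectors $\omega_1,\omega_2,\dots\in\{\pm1\}^q$, each uniform subject to its entries having product one.

Let $t(u)$ be the first $t$ with $u\in X_t$, or $\infty$ if there is none. For $(l,u)\in[q]\times U$ define
$$Y_{l,u}=\begin{cases}\omega_{t(u),l}&\text{if }t(u)\le\ell_u\text{ and }u\text{ is not inflated for }z,\\0&\text{otherwise.}\end{cases}$$
For each $T$ with $1\le|T|\le q$, fix a list $u_1,\dots,u_q$ of all its elements, with repetitions if necessary. Put $\chi_T(y)=\prod_{l=1}^qy_{l,u_l}$ and $\ell_T=\min_{u\in T}\ell_u$.

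If $T$ contains an inflated element, then $\chi_T(Y)=0$. Suppose that it does not. A nonempty proper subset of the entries of $\omega_t$ has a product with mean zero. Hence $\mathbb E[\chi_T(Y)\mid z]$ is the probability that the times $t(u)$, $u\in T$, are all equal and at most $\ell_T$. With $\kappa=\Pr[X\cap T\ne\emptyset\mid\sigma_J=z]$, this probability is
$$\pi_T^z\sum_{t=1}^{\ell_T}(1-\kappa)^{t-1}.$$
We have $\kappa\le8q\max_{u\in T}\pi_u$ and $\ell_T-1\le\zeta/\max_{u\in T}\pi_u$. Thus $(\ell_T-1)\kappa\le\gamma$, and
$$(1-\gamma)\pi_T^z\le\mathbb E[\chi_T(Y)\mid z]/\ell_T\le\pi_T^z .\tag{10}$$

Call $T$ *level* if $\min_{u\in T}\pi_u\ge\gamma\max_{u\in T}\pi_u$, and define
$$Q_j(y)=\sum_{T\text{ level}}c_{j,T}\,\chi_T(y)/\ell_T .$$
For $j\in J$, compare $\mathbb E[z_jQ_j(Y)]$ with $a_j=\mathbb E_z[z_j\sum_Tc_{j,T}\pi_T^z]$. There are three sources of error, and we bound each using (4).

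1. A set that is not level has $\mathbb E_z\pi_T^z\le\gamma\max_{u\in T}\pi_u$. These sets contribute at most $\gamma\sum_u\pi_u\sum_{T\ni u}|c_{j,T}|\le\gamma$.
2. Sets containing an inflated element contribute at most $\mathbb E_z\sum_{u\text{ inflated}}\pi_u^z\sum_{T\ni u}|c_{j,T}|\le\iota_J$.
3. By (10), the error on the remaining sets is at most $\gamma\sum_T|c_{j,T}|\,\mathbb E_z\pi_T^z\le\gamma\sum_u\mu_u\le\gamma$.

Together with (9), this gives $\mathbb E\big[\frac1k\sum_{j\in J}z_jQ_j(Y)\big]\ge\gamma$. Each $Q_j$ is multilinear, so the maximum of $\sum_jz_jQ_j$ over $[-1,1]^{[q]\times U}$ is attained at a sign vector. Let $G(z)$ be such a vector. Then
$$\mathbb E_z\Big[\frac1k\sum_{j\in J}z_jQ_j(G(z))\Big]\ge\gamma.\tag{11}$$

*Decoding.* If $T$ is level and $u\in T$, then $1/\ell_T\le\pi_u/(\gamma\zeta)$. By (4),
$$\sum_{T\ni u,\ T\text{ level}}\gamma\zeta|c_{j,T}|/\ell_T\le\mu_u .\tag{12}$$
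The $j$-th decoder chooses each level set $T$ with probability $\gamma\zeta|c_{j,T}|/\ell_T$ and outputs $\operatorname{sign}(c_{j,T})\chi_T(y)$. By (12), these probabilities sum to at most one. With the remaining probability it outputs a uniform sign.

The decoder makes at most $q$ queries, and its expected output is $\gamma\zeta Q_j(y)$. By (11), its average advantage is at least $\gamma^2\zeta/2=\gamma^3/(16q)$.

Position $(l,u)$ is read with probability at most $\mu_u$. Repeat this position $\lceil m\mu_u\rceil$ times and let the decoder read a uniform copy. The resulting length is $N\le2qm$, and every position is read with probability at most $1/m\le2q/N$. ∎

**Theorem 4.6.** *For all $p\in[1,\infty)$ and $q\ge1$ there is $C$ such that, for every $\epsilon\in(0,1/2]$ and $M=\epsilon^{-C}$,*
$$n_{\rm ERM}(\mathcal L_q^+,2\epsilon)\le n_{\rm UC}(\mathcal L_q^+,\epsilon)\le M\log d\cdot\big(1+k_q(Md\log d,\,1/M)\big).$$

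*Proof.* Take $\gamma$ and $m$ from Lemma 4.3, and set
$$\eta=\frac{\gamma^3}{16q},\qquad\delta=\frac{c_0\eta}{2q},\qquad k=\Big\lceil\big(1+k_q(2qm,\delta)\big)\frac{\log(1/\eta)}{c_0\eta^2}\Big\rceil .$$
Let $n\ge\max\{2k\log(m+1)/\gamma,\ \gamma^{-2}\log d\}$. If $R_q(n,m)>4\gamma$, then Lemma 4.5 and Thm. 2.2 give $k_q(2qm,\delta)\ge1+k_q(2qm,\delta)$, which is impossible. So Lemma 4.3 applies.

The quantities $1/\gamma$, $1/\eta$, $1/\delta$, $m/(d\log d)$ and $\log(m+1)/\log d$ are all at most $\mathrm{poly}$. The stated bound follows because $k_q(N,\delta)$ is nondecreasing in $N$ and nonincreasing in $\delta$. ∎

Combining this theorem with Thms. 2.3(b) and 3.1 gives the following.

**Corollary 4.7.** *Fix $p$ and $q\ge3$. For every constant $\epsilon$, $O(d^{1-2/q}\log^3d)$ samples suffice for ERM and uniform convergence on $\mathcal L_q^+$. Moreover,*
$$\sup_{\epsilon>0}\ \limsup_{d\to\infty}\frac{\log n_{\rm ERM}(\mathcal L_q^+,\epsilon)}{\log d}\ =\ \sup_{\delta>0}\ \limsup_{N\to\infty}\frac{\log(1+k_q(N,\delta))}{\log N}.$$
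*The same identity holds with $n_{\rm UC}(\mathcal L_q,\epsilon)$ in place of $n_{\rm ERM}(\mathcal L_q^+,\epsilon)$.*

## 5 Discussion

Pairwise convex losses form a broad class on which ERM needs only logarithmically many samples, with no assumption on smoothness or on the interaction graph. Terms on three coordinates already break this bound. How badly they break it is a question of coding theory: ERM on $\mathcal L_3^+$ needs polynomially many samples at some constant accuracy exactly when there are 3-query LDCs of polynomial length. We do not settle the existence of such codes. Our reductions apply to arbitrary binary LDCs, so progress on either problem transfers to the other. Improved constructions were recently announced in [PSM26]; the bounds stated here do not use them.

Three gaps remain. First, for ERM without an outer function, our lower bound requires a separating code, while our upper bound produces a general LDC. Second, we have not optimized the dependence on $\epsilon$, and we do not know whether $O(\log d/\epsilon^2)$ samples suffice for pairwise losses. Third, Lemma 4.2 uses convexity of every term. We do not know what happens when only their sum is convex.
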